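# Non-parametric identifiability of synthetic control models for all but a few units

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control models predict what would have happened to a treated unit from the outcomes of untreated donors. Their non-parametric justification requires the donors to be proxies for every latent cause of the target, yet any unit may have a cause of its own. We ask for how many units of one panel the method must fail, assuming only that causal mechanisms are invariant and that the latent distributions overlap. When the latent causes act through $r$ dimensions, we give a rule that recovers the counterfactual exactly, except at fewer than $5r$ choices of target. It needs no completeness, span or factor-strength condition, and no rule can guarantee fewer than $2r$ failures. The rule selects donors after seeing their post-intervention outcomes, and this is necessary. For synthetic controls learned before the intervention, linear or not, the optimal number of failures in a large panel lies between $\lfloor (r+1)^2/4\rfloor$ and $\lfloor (r+2)^2/4\rfloor$. Finally, for arbitrary latent causes we give an observable bound on the bias, and one rule whose bias is $O(\kappa d_k/\sqrt k)$ at all but $O(k)$ targets, for every $k$. Here $\kappa$ is the size of the latent shift and $d_k$ is the Kolmogorov width of the mechanisms. This rate is optimal.

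## 1 Introduction

Many interventions reach a single unit, such as one state, firm or hospital, so no randomised comparison is available. The *synthetic control* method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) builds a comparison out of the units that were left alone.

As an illustration, suppose one hospital changes its discharge policy and we want the effect on readmissions. Readmissions everywhere respond to latent causes such as respiratory infections and staff shortages. Other hospitals carry information about these causes, and so about what would have happened under the old policy.

Zeitler, Vlontzos and Gilligan-Lee (2023) expressed this reasoning as a structural causal model. Under a completeness condition and invariant mechanisms, they obtained one function $h$ of the donors that gives the counterfactual at all times. They stressed that $h$ has to be learned before the intervention. They also showed that bias arises if the target has a latent cause with no observed proxy. Their bound on this bias rests on the analyst's judgement that the missing proxies matter no more than the observed ones.

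Such a cause cannot be excluded for a given hospital, because before the intervention it looks like noise. But any of the hospitals could have been the target. *For how many of them must the method fail?* If the answer is a small fraction of the panel, the method is reliable for a typical target, whether or not completeness holds.

Suppose the latent causes act through $r$ dimensions. Linear algebra shows that valid weights *exist* for all but $r$ units. The difficulty is to find them. A donor may also have a cause of its own, hidden in its noise, and when that cause shifts it biases every target that uses this donor. We show that this forces about $r^2/4$ failures on every method that learns $h$ in advance, and that the loss can be avoided by consulting the donors' later outcomes.

Our main contributions are as follows:

1. We recover the counterfactual exactly, except at fewer than $5r$ units, from invariance and overlap. The result extends to the whole counterfactual distribution. Every rule can be made to fail at $2r$ units.
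2. We prove that the optimal number of failures for a function $h$ learned before the intervention is $r^2/4+O(r)$.
3. We give a bias bound, computed from observed quantities, that holds at all but $O(k)$ units.
4. We determine the minimax order of the $k$-th largest bias in terms of the widths of the mechanisms, and attain it with one rule that has no tuning parameters.

**Paper organisation.** Section 2 reviews related work. Section 3 constructs the rules and proves their guarantees. Section 4 gives the models that establish the lower bounds, and applies the results to smooth mechanisms. The appendix treats estimated moments.

## 2 Related work

**Identifiability of synthetic controls.** Noise in the donors biases weights fitted by regression (Ferman and Pinto, 2021). Proximal methods remove this bias given a division of the donors into two valid sets of proxies, together with bridge or completeness conditions (Shi et al., 2021; Qiu et al., 2022). Factor-model methods assume that the target's loadings lie in the span of the donors' loadings (Abadie et al., 2025; Agarwal et al., 2026). Athey and Imbens (2025) and Deaner et al. (2026) treat non-parametric factor models with randomly sampled units, smooth mechanisms and a growing panel. Like them, we use covariances between distinct units to avoid the unknown noise variances. Our results hold for every finite panel, and allow causes that affect only one or two units. Averaging over the choice of target follows the design-based view of Bottmer et al. (2024).

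**Invariant causal mechanisms and donor selection.** O'Riordan and Gilligan-Lee (2024) use the model of Zeitler et al. to screen donors for spillovers. Closest to our use of post-intervention data are He et al. (2024). They identify the loadings by factor analysis and then discard donors by robust regression, given the number of factors and a majority of valid donors. In our setting there are no spillovers, but the loadings need not be identified. In particular, we do not impose the condition of Anderson and Rubin (1956). We know of no earlier result that determines the number of failing targets, or that separates the two kinds of rule by this measure.

**Sensitivity analysis.** Placebo errors have long been used to calibrate synthetic controls (Abadie et al., 2010; Ferguson and Ross, 2021). Our observable bound is of this kind. What is new is the proof that its length has the optimal order. Spruk (2026) studies shocks that are silent before the intervention, which our overlap assumption excludes.

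**Leave-one-out prediction.** Predicting each coordinate of a vector from the others goes back to Haussler et al. (1994). Mathiasen et al. (2026) give mistake bounds for corrupted binary labels, and Qian and Xu (2026) use medians of near-optimal predictors under a growth condition. We borrow weighted voting over branching hypotheses from Littlestone and Warmuth (1994) and Cesa-Bianchi et al. (1996), and shortest linear dependencies from trellis theory (Kschischang and Sorokine, 1995). We also use fitting on random subsets (Fischler and Bolles, 1981) and adaptation by intersecting intervals (Lepski, 1990; Goldenshluger and Nemirovski, 1997).

## 3 Methods

### 3.1 Non-parametric identifiability from invariant causal mechanisms

We write the model of Zeitler et al. so that any unit can be the target.

**Definition 3.1 (Model).** There are $n\ge2$ units and a latent variable $u^t$ with values in any measurable space. Without intervention, unit $i$ has the real outcome
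$$x_i^t=f_i(u^t,\epsilon_i^t),$$
where $u^t,\epsilon_1^t,\dots,\epsilon_n^t$ are independent. We assume:

1. *Invariance.* Neither $f_i$ nor the law of $\epsilon_i^t$ depends on $t$.
2. *Overlap.* The post-intervention law $P_{post}$ of the latent is absolutely continuous with respect to its pre-intervention law $P_{pre}$.
3. *Moments.* Outcomes have finite variance under $P_{pre}$ and finite mean under $P_{post}$.

If the latent is not stationary, $P_{pre}$ is its law averaged over the pre-intervention period. The intervention $I^t$ affects only the target, and $P_{post}$ is the law of $u^t$ given $I^t=1$. When the target $y$ is unit $i$, the counterfactual is therefore
$$\mathbb E\big(y^t\mid \mathrm{do}(I^t=0),I^t=1\big)=\mathbb E_{post}(x_i).$$
We hold the model fixed and vary $i$.

**Definition 3.2 (Rules).** A *rule* predicts $\mathbb E_{post}(x_i)$ from $i$, the joint pre-intervention law of all units, and the joint post-intervention law of the donors $x_{-i}$. Its *bias* at $i$ is the absolute error, and it *fails* at $i$ if the bias is not zero. A rule is *pre-learned* if it predicts $\mathbb E_{post}\,h_i(x_{-i})$, where $h_i$ is determined by $i$ and the pre-intervention law, and is square integrable under that law.

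It is equivalent to predict the shift $\Delta_i=\mathbb E_{post}(x_i)-\mathbb E_{pre}(x_i)$. Define
$$v_i(u)=\mathbb E(x_i\mid u)-\mathbb E_{pre}(x_i)\in L^2(P_{pre}).$$
The *rank* of the model is $r=\dim\operatorname{span}\{v_1,\dots,v_n\}$. A linear model with $r$ factors has rank at most $r$, as does any model whose latent takes $r+1$ values. Conditional independence gives
$$\langle v_i,v_j\rangle=\operatorname{Cov}_{pre}(x_i,x_j)\quad(i\ne j),\qquad \|v_i\|^2\le\operatorname{Var}_{pre}(x_i). \tag{1}$$

By invariance, $\Delta_i=\mathbb E_{post}(v_i)$. By overlap, $\mathbb E_{post}$ is a well-defined linear functional on the span of the $v_i$. So there is a unique $\psi$ in this span with
$$\Delta_i=\langle\psi,v_i\rangle\quad\text{for all } i. \tag{2}$$
We call $\kappa=\|\psi\|$ the *size of the shift*. By Cauchy–Schwarz, $\kappa^2\le\chi^2(P_{post}\,\|\,P_{pre})$.

The lengths $\|v_i\|$ are not observed, so we have to work with substitutes for the $v_i$.

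**Definition 3.3 (Completion).** A *completion* is a family of Euclidean vectors $\phi_1,\dots,\phi_n$ that satisfies (1) in place of the $v_i$. Its rank is the dimension of its span.

Completions depend only on pre-intervention data. Up to isometry the $v_i$ form one, so the least rank of a completion is at most $r$.

**Lemma 3.1.** *Let $\phi$ be a completion of least rank. Put*
$$T=\{i:\|\phi_i\|\ne\|v_i\|\},\qquad \rho=\dim\operatorname{span}\{v_i:i\notin T\},\qquad s=r-\rho .$$
*Then $|T|\le2s$. Moreover, there are $\theta^*\in\operatorname{span}\{\phi_i\}$ and $T'\subseteq T$ with $|T'|=s$ such that $\Delta_i=\langle\theta^*,\phi_i\rangle$ for all $i\notin T'$.*

*Proof.* The Gram matrices of $v$ and $\phi$ differ only in the diagonal entries indexed by $T$. In each family, project the vectors indexed by $T$ onto the span of the others. The projections have the same Gram matrix in both families. The orthogonal remainders span at most $s$ dimensions in each family, and their Gram matrices differ by an invertible diagonal matrix of size $|T|$. Hence $|T|\le2s$.

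Choose a basis $\{v_b\}$ of the span of the $v_i$ with $\rho$ indices outside $T$, and let $T'$ be its other $s$ indices. Write $\psi=\sum_bc_bv_b$ and set $\theta^*=\sum_bc_b\phi_b$. If $i\notin T'$, then $\langle v_b,v_i\rangle=\langle\phi_b,\phi_i\rangle$ for every basis index $b$. Now apply (2). ∎

The shifts thus follow a linear model with known regressors, apart from at most $r$ units whose identity is unknown.

**Theorem 3.2.** *There is a rule that fails at fewer than $5r$ units in every model of rank $r\ge1$. The rule does not use $r$.*

*Proof.* Fix a completion of least rank $r_0\le r$, with $\phi_i\in\mathbb R^{r_0}$. We pass through the units in order and maintain a list of weighted *scenarios*, each a non-empty affine subspace of $\mathbb R^{r_0}$. Initially the list contains $\mathbb R^{r_0}$ with weight $1$.

A scenario $\Theta$ *forecasts* unit $i$ if $\langle\theta,\phi_i\rangle$ takes a single value on $\Theta$. Predict $\Delta_i$ by the forecast of greatest total weight, breaking ties by list order, or by $0$ if there is no forecast. Then update the list using $\Delta_i$:

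- A scenario with a correct forecast is unchanged.
- A scenario with a wrong forecast has its weight multiplied by $1/5$.
- A scenario $\Theta$ of weight $\omega$ with no forecast is replaced by $\Theta$ with weight $\omega/5$ and by $\{\theta\in\Theta:\langle\theta,\phi_i\rangle=\Delta_i\}$ with weight $2\omega/5$.

The prediction for unit $i$ uses only $\phi$ and $\Delta_1,\dots,\Delta_{i-1}$, so this defines a rule.

The total weight never increases. When the rule fails, at most half of the forecasting weight is correct, so the forecasting weight is multiplied by at most $\frac12+\frac1{10}=\frac35$. The remaining weight is also multiplied by at most $\frac35$. After $M$ failures, the total weight is at most $(3/5)^M$.

Now follow one scenario that contains the vector $\theta^*$ of Lemma 3.1. At a unit of $T'$, keep the same subspace, which retains at least $1/5$ of its weight. At any other unit, a forecast is correct if there is one. If there is none, pass to the smaller subspace. It contains $\theta^*$ and has lower dimension, so this happens at most $r_0$ times. Hence
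$$(3/5)^M\ge(1/5)^r(2/5)^r=(250/3125)^r>(243/3125)^r=(3/5)^{5r},$$
and $M<5r$. ∎

**Corollary 3.3.** *Suppose the functions $v_{i,c}(u)=P(x_i\le c\mid u)-P_{pre}(x_i\le c)$, for $i\le n$ and $c\in\mathbb R$, span at most $r\ge1$ dimensions. This holds if the latent takes at most $r+1$ values. Then the whole counterfactual distribution can be recovered, except at fewer than $5r$ units.*

*Proof.* Equations (1) and (2) hold for the indicators $1\{x_i\le c\}$, with the first part of (1) applying to indicators of distinct units. Take a completion $\phi_{i,c}$ of least rank. A basis chosen among the $v_{i,c}$ involves a set $T'$ of at most $r$ units. As in Lemma 3.1, there is a $\theta^*$ with $\Delta_{i,c}=\langle\theta^*,\phi_{i,c}\rangle$ for all $c$ and all $i\notin T'$. Repeat the proof of Theorem 3.2 with the functions $c\mapsto\langle\theta,\phi_{i,c}\rangle$ as forecasts, discarding any empty subspace. ∎

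These rules are not pre-learned, because the donors' shifts decide which scenario is used. For pre-learned rules we have the following bound, which Theorem 4.2 shows to be almost exact.

**Theorem 3.4.** *There is a pre-learned rule, with every $h_i$ affine, that fails at no more than $\lfloor(r+2)^2/4\rfloor$ units in every model of rank $r$.*

*Proof.* Take a completion of least rank. Each $\phi_i$ lies in the span of the others, since otherwise projecting it onto that span would give a completion of lower rank. Arrange the units in a cycle. Let the *run* of $i$ be the shortest list $i-1,\dots,i-\ell$ of its predecessors whose vectors have $\phi_i$ in their span. Write $\phi_i=\sum_j\beta_{ij}\phi_j$ over this run, and set
$$h_i(x_{-i})=\mathbb E_{pre}(x_i)+\sum_j\beta_{ij}\big(x_j-\mathbb E_{pre}(x_j)\big).$$
By Lemma 3.1, the rule can fail at $i\notin T$ only if the run of $i$ meets $T'$.

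Fix $j\in T'$. If the run of $i$ contains $j$, then by minimality $\phi_i$ is not spanned by the vectors of the units strictly between $j$ and $i$. Listing such units $i$ in cyclic order after $j$ shows that their vectors are linearly independent. The $\phi_i$ with $i\notin T$ span $\rho$ dimensions, so at most $\rho$ of these units lie outside $T$. The number of failures is at most
$$|T|+s\rho\le s(\rho+2)\le(r+2)^2/4. \qquad ∎$$

### 3.2 Sensitivity analysis when identifiability fails

Non-linear mechanisms usually have rank $n$, and then every unit may have a cause that its donors miss. We measure how far the model is from rank $k$.

**Definition 3.4 (Width).** The Kolmogorov width of the model is
$$d_k=\min_{\dim W\le k}\ \max_i\ \operatorname{dist}(v_i,W),$$
where $W$ ranges over linear subspaces. The width of a completion is defined in the same way.

Fix $k\ge1$. Choose a completion $\phi$ in $\mathbb R^n$ whose $k$-th width $\delta$ is least. One exists by compactness, and $\delta\le d_k$. For a set $A$ of units, let $\hat\theta_A$ be the minimum-norm minimiser of
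$$\sum_{j\in A}\big(\Delta_j-\langle\theta,\phi_j\rangle\big)^2+4\delta^2\|\theta\|^2, \tag{3}$$
and put $e_j(A)=\Delta_j-\langle\hat\theta_A,\phi_j\rangle$.

Draw a random *split*. Independently, each unit joins a training set $A$ with probability $\frac12$, joins a placebo set $B$ with probability $\frac14$, and is otherwise left out. The *score* of the split is $\max_{j\in B}|e_j(A)|$, or $0$ if $B$ is empty. Order splits by increasing score, breaking ties with an independent uniform variable. Write $\Pr$ for this probability and $\Omega_i$ for the event that unit $i$ is left out. On $\Omega_i$ the score does not involve $\Delta_i$.

Put $p=2^{-9k}$. For target $i$, define the following from the donors' data:

- $\mathcal E_i$ is the initial segment of $\Omega_i$ in this order with $\Pr(\mathcal E_i\mid\Omega_i)=p/8$.
- $\hat\Delta_{i,k}$ is the smallest median of $\langle\hat\theta_A,\phi_i\rangle$ given $\mathcal E_i$.
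- $R_{i,k}=\min\{t:\Pr(\text{score}\le t\mid\Omega_i)\ge p\}$.

In words, we keep the splits with the smallest placebo errors, report their median prediction, and use a low quantile of the placebo error as the bias bound.

**Theorem 3.5.** *For every vector $\Delta\in\mathbb R^n$, all but at most $341k$ units satisfy*
$$|\hat\Delta_{i,k}-\Delta_i|\le R_{i,k}.$$

*Proof.* Let $\mathcal G$ be the initial segment of all splits with $\Pr(\mathcal G)=p/4$, and let
$$\gamma^*=\min\{t:\Pr(\text{score}\le t)\ge p/4\}.$$
The score is at most $\gamma^*$ on $\mathcal G$. Since $\Pr(\Omega_i)=\frac14$, we have $\gamma^*\le R_{i,k}$ for every $i$. It suffices to count the units with error above $\gamma^*$.

Put $\ell=\log_2(4/p)=9k+2$. By Jensen's inequality, for a positive random variable $X$,
$$\mathbb E(X1_{\mathcal G})\le1\quad\Longrightarrow\quad\mathbb E(\log_2X\mid\mathcal G)\le\ell. \tag{4}$$

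Call $i$ *irregular* if $\Pr(\Omega_i\mid\mathcal G)<\frac18$. Let $Y_i=\frac12$ on $\Omega_i$ and $Y_i=\frac76$ elsewhere. These variables are independent and have mean one. For irregular $i$,
$$\mathbb E(\log_2Y_i\mid\mathcal G)\ge-\tfrac18+\tfrac78\log_2\tfrac76>\tfrac1{15}.$$
Applying (4) to the product of $Y_i$ over irregular units shows that there are at most $15\ell$ of them.

Next let $V(A)=\{j\notin A:|e_j(A)|>\gamma^*\}$. On $\mathcal G$, the set $B$ avoids $V(A)$. Given $A$, it does so with probability $2^{-|V(A)|}$. So (4) applies to $X=2^{|V(A)|}$ and gives
$$\mathbb E\big(|V(A)|\ \big|\ \mathcal G\big)\le\ell. \tag{5}$$

Suppose $i$ is regular and has error above $\gamma^*$. Both $\mathcal E_i$ and $\mathcal G\cap\Omega_i$ are initial segments of $\Omega_i$, and
$$\Pr(\mathcal G\cap\Omega_i)\ge p/32=\Pr(\mathcal E_i).$$
Thus $\mathcal E_i\subseteq\mathcal G$ up to a null set. As $\hat\Delta_{i,k}$ is a median, $i\in V(A)$ on at least half of $\mathcal E_i$. Hence $\Pr(i\in V(A)\mid\mathcal G)\ge\frac1{16}$, and by (5) there are at most $16\ell$ such units. The total is at most $31(9k+2)\le341k$. ∎

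### 3.3 Bounding bias in non-parametric synthetic control models

Theorem 3.5 uses no causal assumption. Invariance enters in showing that the bound is short.

**Theorem 3.6.** *In every model, every unit satisfies $R_{i,k}\le4\kappa d_k/\sqrt k$.*

*Proof.* Write $d=d_k$ and $\gamma=4\kappa d/\sqrt k$. Let $L$ and $K$ be the Gram matrices of $v$ and $\phi$. We use a consequence of the Eckart–Young theorem: if $q$ vectors lie within distance $a$ of a $k$-dimensional subspace, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of their Gram matrix satisfy
$$\sum_{l>k}\mu_l\le qa^2. \tag{6}$$

*Step 1: few units have much hidden variance.* Let $T=\{j:L_{jj}-K_{jj}>2d^2\}$. Since $L-K$ is diagonal, every eigenvalue of $L_{TT}$ exceeds $2d^2$. If $|T|>k$, then (6) gives $2d^2(|T|-k)<|T|d^2$. In all cases $|T|\le2k$.

*Step 2: the other units are fitted well.* Let $S$ be disjoint from $T$, so that $L_{SS}\preceq K_{SS}+2d^2I$. By (2), for every $c\in\mathbb R^S$,
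$$\Big(\sum_{j\in S}c_j\Delta_j\Big)^2\le\kappa^2\Big(\Big\|\sum_{j\in S}c_j\phi_j\Big\|^2+2d^2\|c\|^2\Big).$$
Apply the Riesz representation theorem on the space of pairs $(\sum_jc_j\phi_j,\sqrt2\,d\,c)$. It gives $\theta$ and $\eta$ with $\|\theta\|^2+\|\eta\|^2\le\kappa^2$ and
$$\Delta_j=\langle\theta,\phi_j\rangle+\sqrt2\,d\,\eta_j\qquad(j\in S).$$
Since $\delta\le d$, the minimum of (3) on $S$ is at most $4d^2\kappa^2$. In particular,
$$\sum_{j\in S}e_j(S)^2\le4d^2\kappa^2. \tag{7}$$

*Step 3: leave-one-out errors.* The fitted values on $S$ are $H\Delta_S$, where $H=K_{SS}(K_{SS}+4\delta^2I)^+$ and $+$ denotes the pseudoinverse. If we replace $\Delta_j$ by its prediction from $S\setminus j$, then $\hat\theta_{S\setminus j}$ also minimises (3) on $S$. Comparing fitted values at $j$ gives the standard identity
$$e_j(S)=(1-H_{jj})\,e_j(S\setminus j).$$

Let $J=\{j\in S:H_{jj}>\frac12\}$. If $\delta=0$, then $\operatorname{tr}H\le k$, so $|J|\le2k$. If $\delta>0$, then
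$$H_{jj}=\phi_j^\top\Big(\sum_{l\in S}\phi_l\phi_l^\top+4\delta^2I\Big)^{-1}\phi_j,$$
and this can only increase when $S$ is replaced by $J$. With $\mu_l$ the eigenvalues of $K_{JJ}$, (6) gives
$$\frac{|J|}2\le\sum_l\frac{\mu_l}{\mu_l+4\delta^2}\le k+\frac{|J|}4 .$$
In either case $|J|\le4k$. By (7),
$$\sum_{j\in S\setminus J}e_j(S\setminus j)^2\le16d^2\kappa^2=k\gamma^2 .$$
So at most $5k$ units $j\in S$ have $|e_j(S\setminus j)|>\gamma$.

*Step 4: many splits score well.* Condition on $\Omega_i$. With probability at least $4^{-2k}$, all units of $T$ are left out. Given this, $A$ is a uniform subset of the set $U$ of units outside $T\cup\{i\}$. Let $N(A)$ count the $j\in U\setminus A$ with $|e_j(A)|>\gamma$. The bijection $(A,j)\mapsto(A\cup j,j)$ and Step 3 give $\mathbb E\,N(A)\le5k$. The placebo set avoids these units with probability $\mathbb E\,2^{-N(A)}\ge2^{-5k}$. Therefore
$$\Pr(\text{score}\le\gamma\mid\Omega_i)\ge2^{-9k}=p. \qquad ∎$$

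The choice of $k$ can now be removed.

**Theorem 3.7.** *There is one rule such that, in every model and for every $1\le k\le n$,*
$$\text{Bias}\le\frac{8\kappa d_k}{\sqrt k}$$
*except at fewer than $1364k$ units. It uses only pre-intervention means and covariances and the donors' post-intervention means.*

*Proof.* For $l=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, let $C_{i,l}$ be the closed interval with centre $\hat\Delta_{i,l}$ and radius $R_{i,l}$. Intersect these intervals in order of increasing $l$, and predict $\Delta_i$ by the midpoint of the last non-empty intersection.

Given $k$, let $l$ be the power of two with $k\le l<2k$. By Theorem 3.5, all but $341(2l-1)<1364k$ units have $\Delta_i\in C_{i,l'}$ for every $l'\le l$. For these units, both $\Delta_i$ and its prediction lie in $C_{i,l}$. By Theorem 3.6, they differ by at most $8\kappa d_l/\sqrt l\le8\kappa d_k/\sqrt k$. ∎

## 4 Examples

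We now show that these guarantees have the right order, and then apply them to smooth mechanisms.

### 4.1 Synthetic examples

The models in this section are linear and Gaussian, with independent draws over time. The latent coordinates are independent standard normals before the intervention, and only their means change afterwards. Units that are not mentioned are pure noise. Thus the untreated outcomes have law $N(0,\Sigma)$ before the intervention and $N(\Delta,\Sigma)$ afterwards. Within each proof $\Sigma$ is fixed, so a rule's prediction at $i$ is a function of $\Delta_{-i}$.

**Theorem 4.1.** *If $n\ge2r$, every rule fails at $2r$ or more units in some model of rank $r$.*

*Proof.* Form $r$ pairs of units, each with its own latent $z$ and parameter $a>0$, where $a^2\in[\frac12,2]$. The outcomes of a pair are $az+\epsilon$ and $z/a+\epsilon'$, with noise variances $3-a^2$ and $3-a^{-2}$. Their covariance matrix does not depend on $a$. If the mean of $z$ moves to $m$, the shifts are $(am,m/a)$, which can be any point of $[1,2]^2$.

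Draw the $2r$ shifts independently and uniformly from a set of $2r+1$ points in $[1,2]$. Each is predicted correctly with probability at most $1/(2r+1)$. So for some draw, none is predicted correctly. ∎

**Theorem 4.2.** *Let $n>r\ge1$ and $q=\lfloor(r+1)^2/4\rfloor$. Every pre-learned rule fails at $n(1-e^{-q/n})$ or more units in some model of rank at most $r$. If $n\ge q^2/2$, it fails at $q$ or more units.*

*Proof.* Write $r=\rho+s$ with $s(\rho+1)=q$. Let $\Lambda$ be an $n\times\rho$ Vandermonde matrix with distinct nodes, so that any $\rho$ of its rows $\Lambda_i$ are independent. For a set $T$ of at most $s$ units, consider the model
$$x_i=\Lambda_ig+1\{i\in T\}z_i+\epsilon_i,\qquad \operatorname{Var}(\epsilon_i)=2-1\{i\in T\},$$
with latents $g\in\mathbb R^\rho$ and $(z_i)_{i\in T}$. Its rank is at most $r$. For every $T$ we have $\Sigma=\Lambda\Lambda^\top+2I$, so the functions $h_i$ do not depend on $T$. The shift $\Delta$ can be any point of $W_T=\operatorname{range}(\Lambda)+\mathbb R^T$, where $\mathbb R^T$ denotes the vectors supported on $T$.

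The signed error at $i$ is
$$b_i(\Delta)=\mathbb E_{N(\Delta,\Sigma)}\,h_i(x_{-i})-\Delta_i .$$
This is real analytic on $\mathbb R^n$, because $h_i$ is square integrable and the Gaussian likelihood ratio is exponential in $x$. Its gradient $a_i$ at the origin has $i$-th entry $-1$.

Call $i$ *safe for $T$* if $b_i$ vanishes on $W_T$. In that case $\Lambda^\top a_i=0$, so $a_i$ has at least $\rho+1$ non-zero entries, and $T$ avoids all of them. Form $T$ from $s$ independent uniform draws. Each unit is then safe with probability at most
$$\Big(1-\frac{\rho+1}n\Big)^s\le e^{-q/n}.$$
So some $T$ has at least $n(1-e^{-q/n})$ unsafe units. For each of them, the zero set of $b_i$ has measure zero in $W_T$. Almost every $\Delta\in W_T$ therefore makes the rule fail at all of them.

Finally, if $n\ge q^2/2$, then $n(1-e^{-q/n})>q-q^2/(2n)\ge q-1$. ∎

**Theorem 4.3.** *Let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$, $\kappa>0$ and $1\le k\le n/2$. For every rule there is a model with shift size $\kappa$, and with $d_j\le\varepsilon_j$ for all $j\ge1$, in which at least $k$ units have*
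$$\text{Bias}\ge\frac{\kappa\,\varepsilon_{2k}}{\sqrt{2k}} .$$

*Proof.* For $i\le2k$, let $x_i=\varepsilon_{2k}z_i+\epsilon_i$. Then $d_j\le\varepsilon_{2k}\le\varepsilon_j$ for $j<2k$, and $d_j=0$ otherwise. Move the mean of $z_i$ to $\sigma_i\kappa/\sqrt{2k}$, with independent uniform signs $\sigma_i$. The shift has size $\kappa$. The prediction at $i$ does not depend on $\sigma_i$, so its bias reaches the stated value with probability at least $\frac12$. Hence some choice of signs gives at least $k$ such units. ∎

Table 1 collects the bounds.

| Rules | Models | Worst-case quantity | Lower bound | Upper bound |
|---|---|---|---|---|
| All | rank at most $r$ | failures | $2r$ | $5r-1$ |
| Pre-learned | rank at most $r$ | failures | $\lfloor(r+1)^2/4\rfloor$ | $\lfloor(r+2)^2/4\rfloor$ |
| All | $d_j\le j^{-a}$ for all $j$ | $k$-th largest bias | $c_a\kappa k^{-a-1/2}$ | $C_a\kappa k^{-a-1/2}$ |

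*Table 1. The lower bounds require $n$ as in Theorems 4.1–4.3. In the last row $a\ge0$, $k\ge1364$, and the positive constants depend only on $a$.*

### 4.2 Smooth mechanisms

Suppose the target is drawn uniformly, independently of the latent process. In a model of rank $r$, Theorem 3.2 gives the exact counterfactual with probability above $1-5r/n$.

Now let $u\in[0,1]^m$, and suppose the functions $\mathbb E(x_i\mid u)$ lie in a fixed Hölder ball of order $\beta$. Approximation by piecewise polynomials gives $d_k=O(k^{-\beta/m})$. For $0<\alpha<1$ with $\alpha n\ge1364$, apply Theorem 3.7 with $k=\lfloor\alpha n/1364\rfloor$. With probability at least $1-\alpha$,
$$\text{Bias}=O\big(\kappa\,(\alpha n)^{-1/2-\beta/m}\big).$$
The rule is given none of $\alpha$, $\beta$, $m$ or $\kappa$. For bounded $\kappa$, this is smaller than the low-rank approximation rate by a factor of $\sqrt{\alpha n}$. The gain arises because one latent shift cannot be aligned with many orthogonal residuals at once.

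## 5 Conclusion

A latent cause without a proxy can bias the synthetic control of any given unit. We showed that invariance and overlap limit how many units of a panel need be affected. In rank $r$ the optimal number of failures is of order $r$, and it rises to $r^2/4+O(r)$ if the synthetic control must be learned before the intervention. For general mechanisms, we determined the optimal order of the bias in terms of their widths and gave an observable bound that attains it.

These results do not say which units are the exceptions, so they do not protect a target that was selected because it is unusual. The rules are not computationally efficient, and the constants in Sections 3.2 and 3.3 are useful only in large panels. The best constant in Theorem 3.2 lies between $2$ and $5$, and we have not determined it.

## Appendix A: Estimated moments

Theorem 3.7 is stable under errors in its inputs. Let $\Sigma$ be the pre-intervention covariance matrix. Suppose we have a symmetric estimate $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|_{op}\le\zeta$, for a known $\zeta$. Let $\tilde\Delta_j=\Delta_j+\xi_j$ be the shift estimated from unit $j$'s untreated outcomes.

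Run the rule on $\tilde\Delta$. In place of completions, minimise the width over families whose Gram matrix $K$ satisfies $\|K+D-\tilde\Sigma\|_{op}\le\zeta$ for some diagonal $D\succeq0$. This set is compact and contains an isometric copy of $v$, so we still have $\delta\le d_k$.

**Theorem A.1.** *For every $1\le k\le n$, the resulting prediction of $\Delta_i$ has error at most*
$$\frac{8\kappa\sqrt{d_k^2+\zeta}+5\|\xi\|_2}{\sqrt k},$$
*except at fewer than $1365k$ units.*

*Proof.* We have $L-K=D'+E$, with $D'$ diagonal and $\|E\|_{op}\le2\zeta$. In the proof of Theorem 3.6, take $T=\{j:D'_{jj}>2d^2+2\zeta\}$. The eigenvalues of $L_{TT}$ still exceed $2d^2$, so $|T|\le2k$.

For $S$ disjoint from $T$, we have $L_{SS}\preceq K_{SS}+(2d^2+4\zeta)I$. Step 2 then bounds the minimum of (3) for $\Delta$ by $4\kappa^2(d^2+\zeta)$. By the triangle inequality, the square root of the minimum for $\tilde\Delta$ is at most $2\kappa\sqrt{d^2+\zeta}+\|\xi\|_2$. Steps 3 and 4 give
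$$R_{i,k}\le\frac{4\kappa\sqrt{d_k^2+\zeta}+2\|\xi\|_2}{\sqrt k}.$$

Theorem 3.5 applies to $\tilde\Delta$. By the proof of Theorem 3.7, the prediction is within twice this bound of $\tilde\Delta_i$, except at fewer than $1364k$ units. At most $k$ further units have $|\xi_i|>\|\xi\|_2/\sqrt k$. ∎
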